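# Learning a Latent polytope with two vertices is quasi-NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Kannan proved that the vertices of a latent polytope in $\mathbf R^d$ can be learned in $\ell_1$ from a number of samples linear in $d$. Their algorithm takes exponential time. It needs the sub-Gaussian parameter $\beta$ to exceed a constant times $\log(1/\gamma)$, where $\gamma$ is the fraction of latent points near each vertex. We show that no quasi-polynomial time algorithm achieves this, unless NP has randomized quasi-polynomial time algorithms. The result holds with two vertices and fixed $\gamma,\beta$, even for $\beta=(\log(1/\gamma))^{2-o(1)}$ and an explicitly given data distribution. The proof builds a quasi-random probabilistically checkable proof (PCP) of quasi-polynomial size from minors of matrices. Khot's quasi-random PCP has size $\exp(n^\delta)$.

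Throughout, $\|\cdot\|$ is the $\ell_1$ norm, a *test* is a vector $v\in[-1,1]^d$, and $\|X\|_{\psi_2}=\inf\{a: E\,e^{X^2/a^2}\le2\}$. We use the standard equivalence of $\psi_2$ bounds, tail bounds and, for mean zero variables, moment generating function bounds (Vershynin, 2010, Lemma 5.5).

## 1. Introduction

In the Latent $k$-polytope problem, each data point is a random perturbation of a hidden point in an unknown polytope $K$. Bhattacharyya & Kannan (2020a) make three assumptions: the vertices are separated, each vertex has a $\gamma$ fraction of the latent points near it, and the perturbations are sub-Gaussian against every test. When $\beta\ge c\log(1/\gamma)/\varepsilon^4$, they recover the vertices to relative error $\varepsilon$ by enumerating subsets of the data. Can the enumeration be avoided?

There is reason to hope so. Efficient algorithms exist under spectral bounds on the perturbations (Bhattacharyya & Kannan, 2020b; Bhattacharyya et al., 2023). In the Euclidean norm, Diakonikolas et al. (2024) showed that sub-Gaussianity alone allows clustering and list-decodable mean estimation with nearly optimal guarantees, in polynomial time when the parameters are fixed.

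We show that in $\ell_1$ the answer is no, even when $K$ is a segment. Evidence for gaps between statistics and computation usually comes from restricted models or average-case conjectures, as in Feldman et al. (2015). Hopkins & Li (2019) use Small Set Expansion for questions about robust mean estimation. Our only assumption is the worst-case hardness of NP.

The closest earlier construction is that of Khot (2006). The queries of his PCP look independent to every proof of a false statement. From this he ruled out approximation schemes for several graph problems, assuming that NP is not contained in $\bigcap_{\delta>0}\mathrm{BPTIME}(\exp(n^\delta))$. We need three improvements:

- The size must be much smaller.
- The planted event must be far more likely than any competing event, even on the logarithmic scale.
- Quasi-randomness must persist for a true statement, once its unique proof is subtracted.

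## 2. Results

**Definition 2.1** A *$(\gamma,\beta)$-instance* is a random pair $(P,A)$ in $\mathbf R^d$ with the following properties. The point $P$ lies in a segment $K=CH(M_1,M_2)$ of length $\nu=\|M_1-M_2\|>0$, and equals each vertex with probability at least $2\gamma$. For all tests $v$ and real $x$,
$$E\big[e^{x\,v\cdot(A-P)}\mid P\big]\le e^{x^2\nu^2/(2\beta)}.$$
The learner sees independent copies of $A$.

Such samples satisfy the assumptions of Bhattacharyya & Kannan (2020a). Separation is automatic for a segment. Proximity (with high probability) and the sub-Gaussian bound on subset averages follow from Chernoff bounds.

**Theorem 2.1** *There is an absolute $c>0$ with the following property. Fix a power of two $h\ge2$ and put*
$$\beta=ch^2,\qquad \gamma=2^{-2h(1+2\log_2h)^6}.$$
*From a 3CNF formula $\varphi$ of size $n$, one can compute in time $d^{O_h(1)}$ an explicit distribution of documents with $h^4$ words, over a vocabulary of size $d\le\exp(O_h(\log^{16}n))$. Let $A$ be the frequency vector of a document and $U$ the uniform probability vector.*

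1. *If $\varphi$ is unsatisfiable, then $E\,e^{x\,v\cdot(A-U)}\le e^{x^2/(2\beta)}$ for all tests $v$ and real $x$.*
2. *If $\varphi$ is satisfiable, there are a vector $M$ and a random variable $s\in[-1,1]$ with $E[A\mid s]=U+sM$. Each of $s=1$ and $s=-1$ has probability at least $2\gamma$. Half the entries of $M$ lie in $[1/(2d),1/d]$, and the others are their negatives.*
3. *If $\varphi$ has exactly one satisfying assignment, then also $E[e^{x\,v\cdot(A-U-sM)}\mid s]\le e^{x^2/(2\beta)}$ for all tests $v$ and real $x$.*

**Corollary 2.2** *Fix any sufficiently large $h$. Suppose that an algorithm, on every $(\gamma,\beta)$-instance, finds a point within $\nu/8$ of some vertex with probability $2/3$.*

- *If it runs in time $\exp((\log d)^{O(1)})$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(\exp((\log n)^{O(1)}))$.*
- *If it runs in time $\exp\exp(o((\log d)^{1/16}))$, then 3SAT has a randomized $\exp(n^{o(1)})$ time algorithm.*

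Note that $\beta=(\log(1/\gamma))^{2-o(1)}$ as $h$ grows. So these instances lie well inside the range where exponential time learning succeeds.

The construction also applies to one of Khot's problems, under a weaker assumption than his.

**Corollary 2.3** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\exp((\log n)^{O(1)}))$, neither of the following is possible in polynomial time:*

- *approximating, within any constant factor, the largest number of edges of a hypergraph that are contained in half of its vertices;*
- *an approximation scheme for Maximum Balanced Biclique.*

**Remark 2.1** The reduction is quasi-polynomial, so we do not obtain hardness from $\mathrm P\ne\mathrm{NP}$ alone. The words of our documents are dependent given $P$. The theorem concerns the general sub-Gaussian model and does not imply that LDA is hard.

## A. Section 2: Intuition behind the reduction

A satisfying assignment will give each word a hidden sign. We must sample documents without knowing these signs, so that two properties hold.

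(a) The signs in a document form one of about $1/\gamma$ equally likely patterns, including the two constant patterns. These two give the vertices of $K$.

(b) Given the pattern, every test is concentrated as if the document had $\beta\gg\log(1/\gamma)$ independent words.

Property (b) rules out the usual long-code PCPs. Their queries fall in a few tables, so the indicator of half the tables fluctuates by a constant. We instead place the queries along a random line over a large field.

For (a), the encoded proof must have constant degree on this line. Constant degree Reed–Muller codes have length $\exp(n^{\Omega(1)})$. Our starting point is that an $N\times N$ matrix has exponentially many minors, and each has degree at most 2 along any direction of rank 2. So $N=O(\log n)$ suffices. Linear combinations of minors are known as affine Grassmann codes (Beelen et al., 2010).

Which points of the line should we use? Independent points produce too many patterns. Points depending affinely on an index $b$ in an $\mathbf F_2$-space $H$ produce few patterns. But then an additive character is constant on a document with probability about $1/|H|$, violating (b). We use
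$$t_b=u+\frac{u'}{b+z}.$$
After we clear denominators, the hidden signs have constant degree in $b$. Yet the points $t_b$ look independent to every fixed bounded function. The use of homogeneity to absorb scalars goes back to Khot (2006).

Finally, (b) requires that no second solution exists, even an approximate one. We arrange that the true solution has rank one and all competitors have large rank, and we add noise that suppresses large rank. This follows Khot & Saket (2017). It is essential that the rank gap can be increased without increasing the number of patterns.

## B. The reduction

### B.1. Codewords and germs

Let $N=5N_0$, let $F$ be the field with $q=2^N$ elements, and let
$$\mathcal R=F\otimes_{\mathbf F_2}F\otimes_{\mathbf F_2}F,$$
with the three embeddings $\iota_1,\iota_2,\iota_3:F\to\mathcal R$. This ring is a product of copies of $F$. So every nonzero element survives some ring homomorphism $\sigma:\mathcal R\to F$, and each $\sigma\iota_c$ is an automorphism of $F$.

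Let $Y_1,Y_2,Y_3$ be $N\times N$ matrices of indeterminates. We evaluate a polynomial over $\mathcal R$ at $p=(p_1,p_2,p_3)\in\Omega=(F^{N\times N})^3$ by substituting $\iota_c(p_c)$ for $Y_c$. Applying a suitable $\sigma$ gives the Schwartz–Zippel bound:

(SZ) A nonzero polynomial of degree $D$ vanishes on at most a $D/q$ fraction of the points.

This holds for any number of variables in the three groups.

A *minor polynomial* is an $\mathcal R$-linear combination of products of one minor from each $Y_c$. The empty minor is 1. These products are linearly independent. A *codeword* is an $m$-tuple of minor polynomials, with $m$ specified below.

By Laplace expansion, $f(p+Z)$ is a codeword in $Z$ whenever $f$ is a codeword, and its coefficients are minor polynomials evaluated at $p$. Delete the terms containing a minor of order greater than 2. We call the result the *germ* $f_p$. Thus
$$f(p+Z)=f_p(Z)\quad\text{if every }Z_c\text{ has rank at most }2.\tag{B.1}$$
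Let $J$ be the $\mathbf F_2$-space of codewords using only minors of order at most 2. Its dimension is $O(mN^{15})$. Let $J^*$ be its dual. Functions $g:\Omega\times J^*\to\mathbf R$ have Fourier expansions
$$g(p,\lambda)=\sum_{y\in J}\hat g_p(y)(-1)^{\lambda(y)}.$$

### B.2. The equations

Fix a constant $r\ge2$. A *term* is a set of literals. A *pseudo-assignment* $D$ gives each term of size at most $8r$ a value in a field of characteristic 2, subject to two rules:

- $D(C)=0$ if $C$ is contradictory or falsifies a clause of $\varphi$.
- $D(C)=D(C\cup\{\ell\})+D(C\cup\{\neg\ell\})$ if $|C|<8r$ and the variable of $\ell$ does not occur in $C$.

Take $N_0=O_r(\log n)$ large enough to list all terms of size at most $4r$ as $C_S$, $S\subseteq[N_0]$, with repetitions allowed. The *matrix of $D$* is $T_{S,S'}=D(C_S\cup C_{S'})$.

By Gaussian elimination we find $a_{S,S',I}\in\mathbf F_2$, for $I\subseteq[3N_0]$, with the following property. The forms $\sum_{S,S'}a_{S,S',I}T_{S,S'}$ with $I\neq\emptyset$ all vanish exactly on matrices of pseudo-assignments, and on these matrices the form with $I=\emptyset$ equals $D(\emptyset)$.

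Identify the multilinear monomial $\prod_c\prod_{i\in S_c}x_{c,i}$ with the product of principal minors $\prod_c\det (Y_c)_{S_c,S_c}$. Then $T$ becomes a minor polynomial in $Y_1,Y_2$. Splitting $[N]$ into blocks of sizes $N_0,N_0,3N_0$, the array $a$ becomes a minor polynomial $a(Y_3)$.

Define the operators
$$\partial_{c,i}=\frac{\partial}{\partial (Y_c)_{ii}},\qquad n_{c,i}=\sum_j(Y_c)_{ij}\frac{\partial}{\partial(Y_c)_{ij}},\qquad n'_{c,i}=\sum_j(Y_c)_{ji}\frac{\partial}{\partial(Y_c)_{ji}}.$$
The operator $n_{c,i}$ keeps the minors using row $i$ and kills the others, and $n'_{c,i}$ does the same for column $i$. On principal minors, $\partial_{c,i}$ acts as $\partial/\partial x_{c,i}$.

For $e\in\{0,1\}$, *system $e$* consists of the following equations.

(E1) $n_{c,i}T=n'_{c,i}T$ for all $c,i$, and $n_{c,i}T=0$ if $c=3$ or $i>N_0$.

(E2) $T_0=a(Y_3)\,T$.

(E3) $T_j=\big((1-n_w)(1-n_{3,j})+\partial_w\partial_{3,j}\big)T_{j-1}$ for $1\le j\le2N_0$. Here $w=(1,j)$ if $j\le N_0$, and $w=(2,j-N_0)$ otherwise.

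(E4) $T_{2N_0}=e$.

(E5) $T^{(i,j)}=\Gamma_1^i\Gamma_2^jT$ for $0\le i,j<r$. Here $\omega$ generates $F^\times$, and
$$\Gamma_c=\prod_{l\le N_0}\Big(1+\big(\iota_c(\omega)^{2^{l-1}}-1\big)n_{c,l}\Big).$$
We introduce an intermediate unknown and an equation for each factor applied.

There are $m=O(r^2N)$ unknown minor polynomials, and together they form a codeword. Each equation differentiates at most once in each $Y_c$. So the condition that the equations hold at a point $p$ is an affine condition on the germ at $p$. It therefore makes sense to say that $y\in J$ *solves system $e$ at $p$*.

The *sketch* of $y$ is the $r\times r$ matrix of constant terms of its components $T^{(i,j)}$. Let $\operatorname{rk}y$ be the rank of the sketch as an element of $F^r\otimes_{\mathbf F_2}(F\otimes F)^r$. Put
$$w^e_p(y)=\begin{cases}2^{-\operatorname{rk}y}&\text{if $y$ solves system $e$ at $p$,}\\0&\text{otherwise.}\end{cases}$$

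**Lemma B.1 (Isolation)**

1. *A satisfying assignment gives a codeword $f^*$ with $w^1_p(f^*_p)\ge1/2$ for all $p$.*
2. *If $\varphi$ has at most one satisfying assignment, every nonzero codeword $f$ has $\Pr_p[w^0_p(f_p)>2^{-r}]=O(rN/q)$.*
3. *If $\varphi$ is unsatisfiable, the same bound holds for $w^1$.*

### B.3. The documents

A *word* is a triple $(p,\lambda,\tau)\in\Omega\times J^*\times\mathbf F_2$. Hence $\log d=O_r(N^{16})$.

The *noise at $p$* is a random affine function $y\mapsto\zeta(y)+\zeta'$ from $J$ to $\mathbf F_2$, with $\zeta$ linear. It is the sum of two independent parts. The first is a uniform $\mathbf F_2$-combination of the equations of system 1 at $p$, each written as a collection of $\mathbf F_2$-valued affine functions vanishing on solutions. The second applies to the sketch a tensor product of two uniform $\mathbf F_2$-linear functionals. A bilinear form of rank $j$ has bias $2^{-j}$, so
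$$E(-1)^{\zeta(y)+e\zeta'}=w^e_p(y).\tag{B.2}$$

Fix an $\mathbf F_2$-subspace $H\subset F$ of size $h^2$. A document is generated by the following independent uniform choices.

1. Choose $p\in\Omega$, $B_c\in F^{N\times2}$ and $X_c\in F^{2\times N}$. Put $Z=(B_1X_1,B_2X_2,B_3X_3)$. We call $(p,Z)$ the *line*.
2. Choose $u,u'\in F$ and $z\in F\setminus H$. For $b\in H$, put $t_b=u+u'/(b+z)$ and $p^b=p+t_bZ$.
3. For $y\in J$ and $t\in F$, let $\pi_t(y)$ be the function $t'\mapsto y((t'-t)Z)$. It lies in the space $J'$ of functions $F\to\mathcal R^m$ of degree at most 2 in each $\iota_c(t')$. Define the injective linear map $\Phi_b:J\to J\oplus J'$ by
$$\Phi_b(y)=\Big(y\cdot\prod_{c=1}^3\iota_c(b+z)^2,\ \pi_{t_b}(y)\Big).$$
4. Choose $\lambda_1,\dots,\lambda_h,\mu_1,\dots,\mu_h\in(J\oplus J')^*$. Put $\lambda_{ijb}=(\lambda_i+\mu_j)\circ\Phi_b$.
5. Choose polynomials $a_1,\dots,a_h,a'_1,\dots,a'_h:H\to\mathbf F_2$ of degree at most 6.

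For each $(i,j,b)$, draw fresh noise $(\zeta,\zeta')$ at $p^b$ and output the word
$$\big(p^b,\ \lambda_{ijb}+\zeta,\ a_i(b)+a'_j(b)+\zeta'\big).$$
There are $d^{O_h(1)}$ outcomes, so the distribution can be listed. Each pair $(p^b,\lambda_{ijb})$ is uniform on $\Omega\times J^*$.

The main technical statement concerns steps 1–4 only.

**Theorem B.2 (Quasi-randomness)** *For every $h$ there is $\theta>0$ such that the following holds for all large $N$, uniformly in $m$. Let $g:\Omega\times J^*\to[-1,1]$ have mean $\bar g$, and suppose that*
$$\Pr_p\big[|\hat g_p(f_p)|>\theta\big]\le\theta\quad\text{for every nonzero codeword }f.\tag{B.3}$$
*Then for any fixed signs $\epsilon_{ijb}$, with an absolute implied constant,*
$$\Big\|h^{-4}\sum_{i,j,b}\epsilon_{ijb}\big(g(p^b,\lambda_{ijb})-\bar g\big)\Big\|_{\psi_2}=O(1/h).$$

## C. Proofs for Section 2

**Proof:** (Of Theorem 2.1) Take $\theta$ from Theorem B.2, then $r$ with $2^{1-r}\le\theta$, and then $N_0$ sufficiently large.

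Write a test as $v(p,\lambda,\tau)=v^0(p,\lambda)+(-1)^\tau v^1(p,\lambda)$. By (B.2), averaging over the noise replaces $v^e$ by a function $g^e$ with
$$|g^e|\le1,\qquad \hat g^e_p(y)=w^e_p(y)\,\hat v^e_p(y).$$
The noise draws are independent. So by Hoeffding's inequality, given steps 1–5, $v\cdot A$ differs from
$$h^{-4}\sum_{i,j,b}\Big[g^0(p^b,\lambda_{ijb})+(-1)^{a_i(b)+a'_j(b)}g^1(p^b,\lambda_{ijb})\Big]\tag{C.1}$$
by a mean zero variable of $\psi_2$ norm $O(h^{-2})$. The mean of $g^0$ is $v\cdot U$.

*Part 1.* By Lemma B.1, both $g^0$ and $g^1$ satisfy (B.3). The mean of $g^1$ is zero, because the zero germ violates (E4) for $e=1$. Condition on step 5 and apply Theorem B.2 to both sums.

*Part 2.* We claim that $b\mapsto\Phi_b(f^*_{p^b})$ has degree at most 6 over $\mathbf F_2$. By (B.1), its second component is the function $t'\mapsto f^*(p+t'Z)$, which does not depend on $b$. Since $Z_c$ has rank at most 2, each coefficient of $f^*_{p+tZ}$ has degree at most 2 in each $\iota_c(t)$. For $j\le2$, the quantity $(b+z)^2t_b^j$ is a product of two affine functions of $b$. Multiplying over the three values of $c$ proves the claim.

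It follows that
$$Q_i(b)=a_i(b)+\lambda_i(\Phi_bf^*_{p^b}),\qquad Q'_j(b)=a'_j(b)+\mu_j(\Phi_bf^*_{p^b})$$
are independent uniform polynomials of degree at most 6. Moreover, *they are independent of steps 1–4*. Put
$$\epsilon_{ijb}=(-1)^{Q_i(b)+Q'_j(b)},\qquad s=h^{-4}\sum_{i,j,b}\epsilon_{ijb}.$$
The space of such polynomials has dimension at most $(1+2\log_2h)^6$. So each value of $(Q,Q')$ has probability at least $\gamma$. Two constant choices give $s=1$, and two give $s=-1$.

Let $g(p,\lambda)=(-1)^{\lambda(f^*_p)}g^1(p,\lambda)$. The second summand in (C.1) equals $\epsilon_{ijb}\,g(p^b,\lambda_{ijb})$. The mean of $g$ is $v\cdot M$, where
$$M(p,\lambda,\tau)=w^1_p(f^*_p)(-1)^{\lambda(f_p^*)+\tau}/d.$$
Therefore $E[A\mid Q,Q']=U+sM$. Lemma B.1 gives the bounds on the entries of $M$.

*Part 3.* The germ $f^*_p$ solves system 1 and has rank at most 1. Hence
$$|\hat g_p(y)|\le w^1_p(y+f^*_p)\le2w^0_p(y).$$
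By Lemma B.1, both $g^0$ and $g$ satisfy (B.3). Condition on $(Q,Q')$ and apply Theorem B.2 to each. Averaging over the values of $(Q,Q')$ with a given $s$ completes the proof. ∎

**Proof:** (Of Corollary 2.2) By Valiant & Vazirani (1986), NP reduces in randomized polynomial time to distinguishing unsatisfiable 3CNF formulas from uniquely satisfiable ones. Apply Theorem 2.1 and run the learner for its allotted time. Reject if there is no output. Otherwise, let $\hat M$ be the output and put $v=\operatorname{sign}(\hat M-U)$.

In the uniquely satisfiable case we have a $(\gamma,\beta)$-instance with vertices $U\pm M$ and $\nu=2\|M\|\ge1$. If the learner succeeds, $\hat M-U$ is within $\|M\|/4$ of $M$ or $-M$. Then $|v\cdot M|\ge\|M\|/2\ge1/4$, and so
$$\Pr[v\cdot(A-U)\ge1/8]\ge2\gamma(1-e^{-\beta/128})\ge\gamma.$$
In the unsatisfiable case, this probability is at most $e^{-\beta/128}<\gamma/2$ for every test, when $h$ is large. Computing the probability from the explicit distribution decides between the cases. Both conclusions follow from $\log d=O(\log^{16}n)$. ∎

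**Proof:** (Of Corollary 2.3) The vertices are the words. An edge is formed by drawing a document and sampling $l=\lceil\sqrt{\beta\ln(1/\gamma)}\rceil$ of its words with replacement. We list all outcomes, with multiplicity.

If $\varphi$ is satisfiable, let $S$ be the half of the vocabulary on which $M>0$. Given $s=1$, the expected frequency of $S$ is at least $3/4$. By Jensen's inequality, $S$ contains at least a fraction $\alpha=2\gamma(3/4)^l$ of the edges.

If $\varphi$ is unsatisfiable, Part 1 shows that every set of density at most $0.55$ contains at most a fraction $0.6^l+e^{-\beta/800}$ of the edges. This is $o(\alpha)$ as $h\to\infty$, which proves the first assertion.

For the second, form a bipartite graph by joining each edge to the vertices outside it. Duplicate the nodes of each side evenly, so that an $\alpha$ fraction of the edge side and half of the vertex side have the same size $t$. A satisfiable formula gives a balanced biclique of size $t$. For large $h$, an unsatisfiable formula gives none of size $0.9t$. ∎

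## D. Proof of the Isolation Lemma

**Intuition** Suppose $D$ is nonzero on a term that no satisfying assignment extends. Then $D$ must branch into two incompatible cases, and repeated branching produces a large diagonal submatrix. Equations (E2)–(E4), a form of the sum-check of Lund et al. (1992), check the rules for $D$. Equation (E5), based on the rank extractor of Gabizon & Raz (2008), makes the rank visible at one point.

**Claim D.1** *Let $D\ne0$ be a pseudo-assignment. Suppose that $\varphi$ is unsatisfiable, or that it is uniquely satisfiable and $D(\emptyset)=0$. Then the matrix of $D$ has rank at least $r$.*

**Proof:** Call $C$ *live* if $D(C)\neq0$. Let $C_0$ be a live term of least size $j$.

Suppose $j\ge r$. Use the subsets of $C_0$ of size $\lfloor j/2\rfloor$ as rows and those of size $\lceil j/2\rceil$ as columns. An entry is nonzero exactly when the two subsets are complementary. So the rank is at least $\binom j{\lfloor j/2\rfloor}\ge r$.

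Suppose $j<r$. If there is a satisfying assignment, then $j\ge1$. By minimality and the second rule, negating a literal of $C_0$ keeps it live. So in both cases we may assume that no satisfying assignment extends $C_0$.

Let $C\supseteq C_0$ be live, with $|C|\le4r-3$. For each variable outside $C$, choose a literal $\ell$ on it such that $C\cup\{\ell\}$ is live. Together with $C$, these literals form an assignment, and it falsifies some clause. Expand $D(C)$ over the variables of that clause outside $C$. Some resulting term $C'$ is live, so it does not falsify the clause. Hence it contains $\neg\ell$ for one of the chosen literals $\ell$.

Thus $C$ has two mutually contradictory live extensions, $C'$ and $C\cup\{\ell\}$, each with at most three new literals. Set one aside and repeat on the other. After $r-1$ rounds we have $r$ pairwise contradictory live terms of size at most $4r$. They index a nonsingular diagonal submatrix. ∎

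**Proof:** (Of Lemma B.1) Suppose a codeword solves system $e$ identically. By (E1), $T$ is a multilinear polynomial in the variables $x_{1,i},x_{2,i}$, $i\le N_0$. The operator in (E3) keeps a monomial containing neither of its two variables, removes both variables when both occur, and otherwise gives zero. So
$$T_{2N_0}=\sum_I\Big(\sum_{S,S'}a_{S,S',I}T_{S,S'}\Big)x^I.$$
Thus (E4) says that, under every $\sigma$, $T$ is the matrix of a pseudo-assignment with $D(\emptyset)=e$. All other unknowns are determined by $T$.

For Part 1, let $D(C)\in\mathbf F_2$ indicate whether the assignment satisfies $C$. Then $T$ is the product of a polynomial in $x_1$ and a polynomial in $x_2$, both over $\mathbf F_2$. Each sketch has entries of the form $\iota_1(k_i)\iota_2(k'_j)$, so it has rank at most 1.

For Parts 2 and 3, let $f\ne0$. If $f$ does not solve the relevant system identically, then by (SZ) its germ solves the system at only an $O(N/q)$ fraction of the points. Otherwise $T\ne0$. Apply a $\sigma$ under which $T$ survives, and work over $F$. By Claim D.1,
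$$T=\sum_{l\le\rho}k_l(x_1)k'_l(x_2),\qquad\rho\ge r,$$
with both families linearly independent.

The operator $\Gamma_c$ multiplies distinct multilinear monomials by distinct scalars. So for any $r$ linearly independent multilinear polynomials $k_l$, over any extension of $F$, we have $\det(\Gamma_c^ik_l)_{i,l}\ne0$. To see this, change basis so that their leading monomials are distinct. The coefficient of the product of these monomials is then a nonzero multiple of a Vandermonde determinant.

This fact for $c=1$ shows that $T,\Gamma_1T,\dots,\Gamma_1^{r-1}T$ are linearly independent polynomials in $x_2$ over the field $F(x_1)$. Applying it again for $c=2$ gives $\det(T^{(i,j)})\neq0$. By (SZ), the image of the sketch under $\sigma$ is nonsingular at all but an $O(rN/q)$ fraction of the points. Finally, $\sigma$ maps rank one elements of $F^r\otimes(F\otimes F)^r$ to matrices of rank at most one. Hence $\operatorname{rk}f_p\ge r$ at these points. ∎

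## E. Proof of the Quasi-randomness Theorem

In this section $o(1)$ refers to $N\to\infty$ with the named constants fixed. All estimates are uniform in $m$ and in the functions and lists involved.

### E.1. The points on a line look independent

**Lemma E.1** *For all functions $f_b:F\to[-1,1]$, $b\in H$,*
$$\Lambda(f):=E\prod_bf_b(t_b)=\prod_bEf_b+o(1).$$

**Intuition** For characters, this holds because the functions $1/(b+z)$ have different poles. We reduce to characters by the degree-lowering method of Peluse (2019), using the interchange argument of Peluse & Prendiville (2024).

**Proof:** For $w\in F^j$, put $\Delta_wf(x)=\prod_{a\in\{0,1\}^j}f(x+a\cdot w)$. The Gowers norms are given by $\|f\|_{U^j}^{2^j}=E_{x,w}\Delta_wf(x)$.

We use the box inequality, which is $j$ applications of Cauchy–Schwarz. If $|G_l|\le1$ and $G_l$ does not depend on $w_l$, then
$$\Big|E_wG(w)\prod_{l\le j}G_l(w)\Big|^{2^j}\le E_{w^0,w^1}\prod_{a\in\{0,1\}^j}G(w_1^{a_1},\dots,w_j^{a_j}).\tag{E.1}$$
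For fixed $z$, the $t_b$ are pairwise non-proportional linear forms in $(u,u')$. Fix $b$. For each $b'\ne b$, shift $(u,u')$ so that $t_{b'}$ stays fixed and $t_b$ increases by a uniform $w_{b'}$. Then (E.1) gives
$$|\Lambda(f)|\le\|f_b\|_{U^{|H|-1}}.\tag{E.2}$$

We induct on the number $k$ of *general* positions. At the other positions, $f_b$ is required to be an additive character up to sign.

Let $k=1$, with general position $b_0$, and let $f_b(t)=(-1)^{\operatorname{Tr}(\xi_bt)}$ elsewhere. If all $\xi_b$ vanish, there is nothing to prove. Otherwise fix $t_{b_0}$ and $z$, and average over $u'$. The result is zero unless
$$\sum_{b\ne b_0}\xi_b\Big(\frac1{b+z}+\frac1{b_0+z}\Big)=0.$$
This rational function has a pole, so it vanishes for at most $|H|$ values of $z$.

Now let $k\ge2$. Say that *order $j$ controls* if, for every general $b$ and every $\delta>0$, there is $\delta'>0$ such that $|\Lambda(f)|\ge\delta$ implies $\|f_b\|_{U^j}\ge\delta'$ for large $N$. By (E.2), some order controls. We show that if order $j\ge2$ controls, then so does order $j-1$. Below, "large" means bounded below in terms of $\delta$ and $h$.

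Label any two general positions 1 and 2, and suppose $|\Lambda(f)|\geq\delta$. Put $\xi=(u',z)$. The differences $t_b-t_2$ depend only on $\xi$, and $t_2$ is uniform and independent of $\xi$. Define
$$G_\xi(x)=\prod_{b\ne2}f_b(x+t_b-t_2),\qquad D=E_\xi G_\xi.$$
Replacing $f_2$ by $D$ changes $\Lambda$ to $ED^2\ge\delta^2$. So $\|D\|_{U^j}$ is large. For functions bounded by 1, the fourth power of the $U^2$ norm is at most the largest absolute Fourier coefficient. Hence there are signed characters $\chi_w$, $w\in F^{j-2}$, for which
$$E_{w,x}\,\Delta_wD(x)\chi_w(x)\tag{E.3}$$
is large.

If $j=2$, then (E.3) is $\Lambda$ with $f_2$ replaced by a signed character. By induction, $|Ef_1|=\|f_1\|_{U^1}$ is large.

If $j>2$, expand the factor $D(x+\sum_lw_l)$ as $E_\xi G_\xi(x+\sum_lw_l)$. Every other factor of $\Delta_wD$ omits some $w_l$. By (E.1), Jensen's inequality and a shift of $x$, the quantity
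$$E_{w^0,w^1}\Big[E_{\xi,x}\,\Delta_{w^0+w^1}G_\xi(x)\,\chi_{w^0,w^1}(x)\Big]$$
is large, for some signed characters $\chi_{w^0,w^1}$. The bracket is $\Lambda$ with a signed character at position 2 and $\Delta_{w^0+w^1}f_b$ elsewhere. It has at most $k-1$ general positions. By induction, $E_w|E_x\Delta_wf_1(x)|$ is large, and therefore so is $\|f_1\|_{U^{j-1}}$.

So order 1 controls, which means that $\Lambda=o(1)$ whenever $Ef_1=0$. Split $f_1$ into its mean and a mean zero part, and apply the induction hypothesis to the first. ∎

### E.2. Local codewords extend

A *flat of shape $(s_1,s_2,s_3)$* is a set
$$\{p+(B_1X_1,B_2X_2,B_3X_3):X_c\in F^{s_c\times N}\},$$
where each $B_c\in F^{N\times s_c}$ has full column rank. Codewords on a flat are defined using minors of the $X_c$. By the Laplace and Cauchy–Binet formulas, this does not depend on the parametrization, and codewords restrict to codewords on subflats. By (SZ), distinct codewords on a flat coincide on at most a $3N/q$ fraction of it.

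Suppose each $p\in\Omega$ has a list $L_p\subseteq\mathcal R^m$ of size at most $C$. The *agreement* of a codeword $f$ on a flat is the fraction of the points of the flat with $f(p)\in L_p$.

**Lemma E.2** *Fix $C$ and $\delta>0$, and let $\mathcal F$ be the set of codewords on $\Omega$ with agreement at least $\delta/2$. For large $N$, $|\mathcal F|\le4C/\delta$. On all but an $o(1)$ fraction of the flats of shape $(2,2,2)$, every codeword with agreement at least $\delta$ is the restriction of a member of $\mathcal F$.*

**Intuition** We go up one dimension at a time, as in Raz & Safra (1997) and Moshkovitz & Raz (2008). Consistency between hyperplanes is nearly transitive. Combinations of minors are alternating forms, and consistent alternating forms on $N+1$ independent hyperplanes glue uniquely.

**Proof:** If $\mathcal F$ had $k=\lfloor4C/\delta\rfloor+1$ members, inclusion–exclusion would give $k\delta/2-3Nk^2/q\le C$. This is false for large $N$.

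Let $\eta=N^{-2}$ and $\delta'\ge\delta/2$. Fix a flat $\Pi$ and a factor $c$ with $s=s_c\ge3$. A *hyperplane* of $\Pi$ is a subflat $\{a^TX_c=a'\}$, where $0\ne a\in F^s$ and $a'\in F^N$. Call it *bad* if it carries a codeword of agreement at least $\delta'$ which does not extend to a codeword on $\Pi$ of agreement at least $\delta'-\eta$.

It suffices to show that at most an $\eta$ fraction of the hyperplanes are bad. Indeed, apply this along a random chain of flats from shape $(2,2,2)$ up to $\Omega$. There are fewer than $3N$ steps, so both the failure probability and the loss in agreement are at most $3/N$.

Suppose instead that more than an $\eta$ fraction are bad, and choose a witness $f_V$ on each bad hyperplane $V$. Write $V\sim V'$ if both are bad, their vectors $a$ are linearly independent, and $f_V=f_{V'}$ on $V\cap V'$. *Negligible* will mean at most $N^{O(1)}/\sqrt q$.

*Many pairs are consistent.* Choose a uniform $p\in\Pi$ and two independent hyperplanes through it. By Cauchy–Schwarz, with probability at least $(\eta\delta')^2/C$ both are bad and their witnesses take the same value in $L_p$. Up to negligible error, the two hyperplanes are independent and uniform, and $p$ is uniform in their intersection. Distinct restrictions agree at $p$ with negligible probability. Hence
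$$\Pr[V\sim V']\ge\kappa:=(\eta\delta')^2/(2C).$$

*Consistency is nearly transitive.* For three random hyperplanes, the vectors $a$ are linearly independent except with negligible probability, since $s\ge3$. In that case, a uniform point of $V_0\cap V_1\cap V_2$ is uniform in $V_1\cap V_2$, on averaging over the offset of $V_0$. So by (SZ),
$$\Pr[V_1\sim V_0\sim V_2,\ V_1\not\sim V_2]$$
is negligible. Therefore some $V_0$ has a neighborhood $\mathcal N$ of density at least $\kappa/2$ in which all but a negligible fraction of the pairs are consistent.

*Gluing.* The minors of $X_c$ are the maximal minors of the matrix obtained by stacking $I_N$ on $X_c$. So a codeword on $\Pi$ is an alternating $N$-form on $F^{N+s}$. Its values lie in the space of codewords in the other two factors, on which $F$ acts through $\iota_c$. Restricting to a hyperplane amounts to restricting the form to the kernel of the *normal* $(a',a)$.

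Choose $V_1,\dots,V_{N+2}$ independently from $\mathcal N$. A uniform normal lies in a given subspace of dimension at most $N+1$ with probability at most $1/q$. So, except with negligible probability, the chosen hyperplanes are pairwise consistent and have independent normals.

Take a basis in which these normals are the first $N+2$ coordinate functionals. Any $N$ basis vectors omit one of the first $N+1$, so they lie in the kernel belonging to some $V_i$ with $i\le N+1$. Define a form $f$ on these vectors by $f_{V_i}$. By pairwise consistency, $f$ is well defined and restricts to $f_{V_i}$ for all $i\le N+2$. It is also the only form with the first $N+1$ of these restrictions, so it does not depend on $V_{N+2}$.

Fixing a good choice of $V_1,\dots,V_{N+1}$, we obtain a codeword $f$ on $\Pi$ that extends $f_V$ for at least a $\kappa/4$ fraction of all hyperplanes.

*Agreement is preserved.* A nontrivial additive character of $\Pi$ is constant on a random hyperplane with probability at most $1/q$, and otherwise has mean zero on it. By Parseval, the agreement of $f$ on a random hyperplane has variance at most $1/q$. By Chebyshev's inequality, its agreement on $\Pi$ is at least $\delta'-\sqrt{4/(\kappa q)}\ge\delta'-\eta$. This contradicts the choice of the witnesses. ∎

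### E.3. Completing the proof

**Intuition** At each point we split $g$ into its mean, a part spanned by its large Fourier coefficients, and a remainder. Averaging over $(i,j)$ controls the remainder. This is the graph test of Samorodnitsky & Trevisan (2000), analyzed as in Håstad & Wigderson (2003). Averaging over $b$ controls the other two parts, unless many points of the line have coefficients describing the same function on the line. By Lemma E.2, such coefficients come from global codewords, and (B.3) makes them small.

We need an elementary fact. Suppose $X_1,\dots,X_k\in[-1,1]$ satisfy $|E\prod_{i\in S}X_i|\le2^{-k}$ for all nonempty $S$. Then
$$\Big\|\frac1k\sum_iX_i\Big\|_{\psi_2}=O(k^{-1/2}).\tag{E.4}$$
Indeed, multiplying the bounds $e^{xX_i}\le\cosh x+X_i\sinh x$ gives $Ee^{x\sum X_i}\le2\cosh^kx$. Also, a variable bounded by an absolute constant and nonzero with probability $O(e^{-h^2})$ has $\psi_2$ norm $O(1/h)$. So we may discard events of that probability.

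**Proof:** (Of Theorem B.2) Let $V_p$ be the span of all $y$ with $|\hat g_p(y)|>2^{-h^2}$. By Parseval, $\dim V_p\le D:=4^{h^2}$, so $|V_p|\le C:=2^D$. Write
$$g=\hat g_p(0)+g'+g'',$$
where $g'$ has the coefficients in $V_p\setminus\{0\}$ and $g''$ has those outside $V_p$. Keeping the Fourier coefficients in a subspace is a conditional expectation, so $|g'|,|g''|\le2$. We bound the three contributions separately.

*Step 1: the remainder $g''$.* Fix $b$ and steps 1–2 of the sampling. Since $\Phi_b$ is injective, the functionals $\lambda_i\circ\Phi_b$ and $\mu_j\circ\Phi_b$ are independent and uniform on $J^*$.

Consider a nonempty product of the variables $\epsilon_{ijb}\,g''(p^b,\lambda_{ijb})/2$. Choose a pair $(i,j)$ occurring in it, and fix all functionals other than $\lambda_i,\mu_j$. The expectation takes the form
$$\tfrac12E_{\lambda,\mu}\,g''(p^b,\lambda+\mu)G(\lambda)G'(\mu),\qquad|G|,|G'|\le1.$$
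By Parseval and Cauchy–Schwarz, its absolute value is at most $2^{-h^2}$. Apply (E.4) with $k=h^2$, and then the triangle inequality over $b$. The contribution has $\psi_2$ norm $O(1/h)$.

*Step 2: the means.* Put $G(p)=\hat g_p(0)-\bar g$, which has mean zero. For uniform $t$, every nontrivial character of $\Omega$ has expectation at most $2/q$ at $tZ$. So by Parseval,
$$E_{p,Z}\big(E_tG(p+tZ)\big)^2=O(1/q).$$
Apply Lemma E.1 on each line. Every nonempty product of the variables $G(p^b)/2$ then has expectation $o(1)$. The same is true after multiplying them by the fixed numbers $h^{-2}\sum_{i,j}\epsilon_{ijb}$. By (E.4), this contribution also has $\psi_2$ norm $O(1/h)$.

*Step 3: independence along the line.* In Steps 3 and 4 we choose small constants $\kappa_1,\kappa_2,\delta,\theta$, in this order, depending only on $h$.

Fix the line and put $W_t=\pi_t(V_{p+tZ})\subseteq J'$. Build a subspace $W\subseteq J'$ as follows. Start from zero, and while some $\xi\notin W$ has $\Pr_t[\xi\in W_t+W]>\kappa_1$, add $\xi$ to $W$. Each addition lowers $E_t\dim((W_t+W)/W)$ by more than $\kappa_1$. So at the end
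$$\dim W\le D/\kappa_1,\qquad\Pr_t[\xi\in W_t+W]\le\kappa_1\quad\text{for all }\xi\notin W.\tag{E.5}$$

Let $\mathcal E_1$ be the event that the subspaces $(W_{t_b}+W)/W$, $b\in H$, are linearly independent. List each $W_t$ using $C$ entries, with repetitions. If $\mathcal E_1$ fails, there are an index $b_0$ and a list position for each $b$, defining elements $\xi_b(t)\in W_t$, such that
$$\sum_b\xi_b(t_b)\in W,\qquad\xi_{b_0}(t_{b_0})\notin W.$$
For fixed such choices, the probability of this event is
$$E_\chi E\Big[\mathbf 1[\xi_{b_0}(t_{b_0})\notin W]\prod_b\chi(\xi_b(t_b))\Big],$$
where $\chi$ is a uniform character of $J'/W$. By Lemma E.1 and Cauchy–Schwarz, this is at most
$$\Pr_{t,t'}\big[\xi_{b_0}(t)\notin W,\ \xi_{b_0}(t)\in\xi_{b_0}(t')+W\big]^{1/2}+o(1)\le\sqrt{\kappa_1}+o(1),$$
where the last inequality is (E.5). There are at most $h^2C^{h^2}$ choices. So for small $\kappa_1$, the event $\mathcal E_1$ fails with probability at most $e^{-h^2}$.

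*Step 4: coefficients mapped into $W$ are small.* Let $\mathcal E_2$ be the event that, for all $b$, every nonzero $y\in V_{p^b}$ with $\pi_{t_b}(y)\in W$ has $|\hat g_{p^b}(y)|\le\theta$.

Fix $b$. Call $\xi\in W$ *popular* if $\Pr_t[\xi\in W_t]\ge\kappa_2$. Since $t_b$ is uniform given the line, $W_{t_b}$ contains an unpopular element of $W$ with probability at most $2^{D/\kappa_1}\kappa_2$.

Define the lists $L_p=\{y(0):y\in V_p\}$. Suppose $y\in V_{p^b}$ and $\pi_{t_b}(y)$ is popular. Whenever $\pi_{t_b}(y)\in W_t$, evaluating at $t$ gives $y((t-t_b)Z)\in L_{p+tZ}$. After a shift of $t$, we get
$$\Pr_t\big[y(tZ)\in L_{p^b+tZ}\big]\ge\kappa_2.\tag{E.6}$$

The point $p^b$ and the matrices $B_c,X_c$ are independent and uniform. Except with probability $o(1)$, the point $p^b$ and the $B_c$ determine a uniform flat $\Pi$ of shape $(2,2,2)$. Each $y\in V_{p^b}$ defines a codeword $p^b+Z'\mapsto y(Z')$ on $\Pi$. For $t\neq0$, the point $p^b+tZ$ is uniform in $\Pi$ as the $X_c$ vary. By Markov's inequality, the probability that (E.6) holds for some $y\in V_{p^b}$ of agreement below $\delta$ on $\Pi$ is at most $C(\delta+1/q)/\kappa_2$.

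By Lemma E.2, except with probability $o(1)$, every $y$ of agreement at least $\delta$ coincides on $\Pi$ with some $f\in\mathcal F$.

We next check that then $y=f_{p^b}$. Given $p^b$, there are at most $4C^2/\delta$ pairs $(y,f)$. If $y\ne f_{p^b}$, then $(y-f_{p^b})(B_1X_1,B_2X_2,B_3X_3)$ is a nonzero polynomial of degree at most 12 in the entries of the $B_c,X_c$. This is because distinct minors of $BX$ of order at most 2 are nonzero and have no monomial in common. By (SZ) and (B.1), such a pair coincides on $\Pi$ with probability $o(1)$.

Finally, $\mathcal F$ depends only on $g$ and $\delta$. By (B.3), some nonzero $f\in\mathcal F$ has $|\hat g_{p^b}(f_{p^b})|>\theta$ with probability at most $4C\theta/\delta$. Altogether,
$$\Pr[\mathcal E_2\text{ fails}]\le h^2\Big(2^{D/\kappa_1}\kappa_2+\frac{C\delta}{\kappa_2}+\frac{4C\theta}{\delta}\Big)+o(1).$$
Choose $\kappa_2,\delta,\theta$ in turn so that this is at most $e^{-h^2}$ and $C\theta\le1/h$.

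*Step 5: the part $g'$.* Fix steps 1–2 of the sampling so that $\mathcal E_1$ and $\mathcal E_2$ hold. By $\mathcal E_2$, the coefficients of $g'$ with $\pi_{t_b}(y)\in W$ contribute at most $C\theta\le1/h$ in absolute value. What remains is the average over $b$ of
$$R_b=h^{-2}\sum_{i,j}\epsilon_{ijb}\sum_{\substack{y\in V_{p^b}\\ \pi_{t_b}(y)\notin W}}\hat g_{p^b}(y)(-1)^{\lambda_{ijb}(y)}.$$
The inner sum is a difference of two conditional expectations of $g$, so $|R_b|\le2$.

Condition on the restrictions of all $\lambda_i,\mu_j$ to $J\oplus W$. Then $R_b$ depends only on their values on a complement of $W$ in $W_{t_b}+W$. By $\mathcal E_1$, these values are uniform and independent across $b$. Every character occurring in $R_b$ is nontrivial in them, so $R_b$ has mean zero. By Hoeffding's inequality, the average of the $h^2$ variables $R_b$ has $\psi_2$ norm $O(1/h)$.

Adding the three contributions proves Theorem B.2, and with it Theorem 2.1. ∎
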